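# Which Roots Can a Projection-based Robbins–Monro Procedure Learn in a Hilbert Space?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be the derivative, at a root, of a mapping of an infinite-dimensional Hilbert space. We determine the almost-sure rates that the Robbins–Monro procedure can have on growing finite-dimensional subspaces, as the basis varies. Let $[w_-,w_+]$ be the convex hull of the essential spectrum of $(A+A^*)/2$. If the spectrum of $A$ extends to the right of $w_+$, it fixes the rate for every basis. If it does not, and $A-A^*$ is not compact, every exponent between $w_-$ and $w_+$, down to the noise level $-1/2$, is produced by some basis. Thus the procedure can diverge from a globally stable root, and can converge at rate $n^{-1/2+o(1)}$ to a root that repels every other solution of the associated differential equation. We also give a sharp condition under which the usual limit theory holds for all bases.

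## I. INTRODUCTION

Let $H$ be an infinite-dimensional real separable Hilbert space. We seek a root $\theta_o$ of a mapping $M:H\to H$ whose values are observed with errors $U_n$. Choose an orthonormal basis $\{e_j\}$, let $H_k$ be the span of its first $k$ vectors, and let $\Pi_n$ be the orthogonal projection onto $H_{k(n)}$, where $k(n)\uparrow\infty$. The Robbins–Monro (1951) procedure with projection (RMP) is

$$\hat\theta_{n+1}=\hat\theta_n+n^{-1}\Pi_{n+1}[\,M(\hat\theta_n)+U_n\,],\qquad \hat\theta_1\in H_{k(1)}. \tag{1}$$

In finite dimensions the eigenvalues of $A=M'(\theta_o)$ govern such recursions. With nondegenerate noise, a linearly stable root of $\dot\theta=M(\theta)$ is a possible limit and a linearly unstable root is not (Pemantle (1990)). In economics this is the E-stability principle, by which learning selects among rational expectations equilibria (Marcet and Sargent (1989), Evans and Honkapohja (2001)).

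Chen and White (1998, 2002) developed sieve procedures such as (1) to free that theory from parametric specifications, building on Nixdorf (1984), Goldstein (1988) and Yin (1992). The consistency theorems of Chen and White (2002) assume a Liapunov functional for every projected equation. Their limit theory assumes $\|(I-\Pi_n)A\Pi_n\|\to0$. Both assumptions tie the basis to the unknown mapping. Recent work on sieve stochastic gradient descent (Zhang and Simon (2022), Chen, Hong, Luo and Zhang (2026)) allows noise whose variance grows with the dimension, but it concerns least squares, where $A$ is self-adjoint. These results leave open which roots a sieve can learn, and how far the answer depends on the sieve.

We show that there are two regimes. In one, an isolated eigenvalue dominates and all bases give the same rate. In the other, a suitable basis makes (1) behave as if $A$ were $\gamma I$, for any prescribed $\gamma$ in an interval determined by the symmetric part of $A$. When that interval contains zero in its interior, stability is neither necessary nor sufficient for learning.

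The closest earlier results concern static Galerkin approximation. Spurious eigenvalues can occur throughout the essential numerical range, whose real section is our interval (Pokrzywa (1979), Descloux (1981), Bögli, Marletta and Tretter (2020)). All Galerkin schemes for a well-posed linear equation converge exactly when the operator is essentially coercive (Arendt, Chalendar and Eymard (2022)). These results suggest that a basis can create instability, and our Propositions 2.4 and 3.3 borrow the pollution literature's device of inserting a decoupled vector. The main new point is that a basis can also suppress genuine instability, in all directions at once and in the presence of noise.

The proof uses indefinite Liapunov forms (Daleckii and Krein (1974)), a compression lemma of the kind proved by Bourin (2003), and the idea of dead-beat control. The alternative between domination and collapse of exponents under small rotations has an analogue in Bochi (2002). Rodrigues, Solà-Morales and Nakassima (2019) stabilize particular infinite-dimensional equations by time-dependent additive perturbations. Here the operator is fixed and only the basis is chosen.

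Section II gives the rates, Section III classifies roots, and Section IV treats limit theory. Section V summarizes. Proofs are in the Mathematical Appendix.

## II. ALMOST-SURE RATES

Throughout, a *basis* is an ordered complete orthonormal system, and $k(n)=\lfloor n^\kappa\rfloor$ for an arbitrary fixed $\kappa\in(0,1]$. For a bounded operator $A$, let $w_-$ and $w_+$ be the least and greatest points of the essential spectrum of $(A+A^*)/2$, and put

$$s=\max\{\operatorname{Re}z:z\in\operatorname{spec}A\},\qquad \bar s=\max(s,w_+).$$

We study the exponent

$$\rho=\limsup_{n\to\infty}\frac{\log\|\hat\theta_n-\theta_o\|}{\log n}.$$

**ASSUMPTION A.1:** $M$ is Borel measurable and $M(\theta_o)=0$. Near $\theta_o$, $M$ is continuously Fréchet differentiable, with $\|M'(\theta)-A\|\le C\|\theta-\theta_o\|^\alpha$ for some $\alpha>0$.

**ASSUMPTION A.2:** $\|\theta_o-\Pi_n\theta_o\|=O(n^{-1/2})$.

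This is the usual requirement that the root be smooth relative to the basis in use. For each basis it holds on a dense subspace of roots.

**ASSUMPTION A.3:** The $U_n$ are i.i.d. and independent of $\hat\theta_1$, with $EU_1=0$ and $E\|U_1\|^2<\infty$. The projection of $U_1$ on each finite-dimensional subspace has an almost everywhere positive density.

Centered Gaussian errors with injective covariance satisfy A.3. We call $M$ *affine* if $M(\theta)=A(\theta-\theta_o)$. Our main result is the following.

**THEOREM 2.1:** Let $M$ be affine and let A.3 hold. The following statements hold almost surely, for every $\theta_o$ that satisfies A.2 in the basis concerned.

(i) For every basis, $\max(w_-,-\tfrac12)\le\rho\le\max(\bar s,-\tfrac12)$.

(ii) If $s>w_+$, then $\rho=\max(s,-\tfrac12)$ for every basis.

(iii) If $s\le w_+$ and $A-A^*$ is not compact, then for every $\gamma\in(w_-,w_+)$ there is a basis, depending only on $A$, $\gamma$ and $\kappa$, for which $\rho=\max(\gamma,-\tfrac12)$.

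Part (iii) rests on a deterministic result about

$$x_{n+1}=x_n+n^{-1}\Pi_{n+1}(A+\Delta_n)x_n,\qquad n\ge m,\quad x_m\in H_{k(m)}, \tag{2}$$

where the $\Delta_n$ are bounded operators.

**THEOREM 2.2:** Suppose $s\le w_+$, $A-A^*$ is not compact, and $w_-<\gamma<w_+$. There is a basis with the following property. For each $c>0$ there exist $m_0$ and $C$ such that every solution of (2) with $m\ge m_0$, $x_m\ne0$ and $\|\Delta_n\|\le n^{-c}$ satisfies

$$\Big|\log\frac{\|x_n\|}{\|x_m\|}-\gamma\log\frac nm\Big|\le C(\log n)^{3/4},\qquad n\ge m.$$

The basis is built in cycles. In each cycle we first add directions that are weakly coupled to the current space and grow slightly faster than anything in it. They amplify a copy of the current error and feed it back, so that at a chosen time the original error is exactly cancelled. The error now lies in the new directions. We then complete those directions to a block on which $A-\gamma I$ is nearly nilpotent, and wait. Only an eigenvalue to the right of $w_+$ can outgrow every available amplifier, which explains the dichotomy.

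The bounds persist locally for nonlinear mappings.

**THEOREM 2.3:** Let A.1–A.3 hold, and let $r_1\le\rho\le r_2$ be any of the bounds that Theorem 2.1 gives for $A$ and the basis in use. Then $\rho\ge\min(r_1,0)$ a.s., and $\rho\le r_2$ a.s. on $\{\rho<0\}$. If $r_2<0$, then $P(\rho<0)>0$.

The upper bound in Theorem 2.1(i) is attained for every operator. This follows from part (ii) and the next result.

**PROPOSITION 2.4:** For every $A$ and every error law satisfying A.3, there is a basis for which $\rho\ge w_+$ a.s. whenever $M$ is affine with derivative $A$.

**REMARK 2.5:** The upper bounds on $\rho$ are proved path by path. They use A.3 only through

$$\Big\|\sum_{j\le n}\Pi_{j+1}U_j\Big\|=O(n^{1/2+\varepsilon})\quad\text{for every }\varepsilon>0. \tag{3}$$

They therefore hold for any errors satisfying (3), including errors that are serially dependent or affected by the iterates.

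**REMARK 2.6:** The condition on $A-A^*$ in (iii) cannot be deleted. If $A=A^*$, then $\rho=\max(s,-\frac12)$ for every basis.

## III. LEARNABLE ROOTS

Fix $A$. Say that a basis *learns* if $P(\rho<0)>0$ whenever A.1–A.3 hold, and that it *fails* if $P(\rho<0)=0$ whenever they hold. Theorems 2.1 and 2.3 immediately give the following classification.

**COROLLARY 3.1:**

(i) If $\bar s<0$, every basis learns.

(ii) If $w_->0$, or if $s>\max(w_+,0)$, every basis fails.

(iii) If $w_-<0<w_+$, $s\le w_+$ and $A-A^*$ is not compact, some bases learn and others fail, whatever the sign of $s$.

For affine $M$, the learning bases above give $\hat\theta_n\to\theta_o$ a.s. from every initial value, and the failing bases give a.s. unbounded iterates.

Apart from the boundary cases $\bar s=0$ and $w_-=0$, this covers every operator for which $A-A^*$ is not compact. Such operators form an open dense set.

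In a learning model $M(\theta)=T(\theta)-\theta$, where $T$ maps perceived laws of motion into actual ones, and E-stability means $s<0$. If $T'(\theta_o)$ is the sum of a compact operator and an operator of norm less than one, then $w_+<0$. Parts (i) and (ii) then establish the E-stability principle for every basis. Without such a restriction it can fail in both directions.

**EXAMPLE 3.2:** Let $H$ be a countable orthogonal sum of planes, and let $A_\pm$ act on each plane by

$$\begin{pmatrix}\pm1&4\\0&\pm1\end{pmatrix}.$$

The operator $A_-$ has spectrum $\{-1\}$ and $[w_-,w_+]=[-3,1]$. Its root is globally exponentially stable, yet some basis gives $\rho=\frac12$. The operator $A_+$ has spectrum $\{1\}$ and $[w_-,w_+]=[-1,3]$. Every nonconstant solution of its differential equation escapes exponentially, yet some basis gives almost-sure convergence with $\rho=-\frac12$.

Normal operators are not exempt. If $S$ is the bilateral shift and $A=2S-I$, then $s=w_+=1$ and $w_-=-3$. The root is unique and E-unstable, and some basis learns it.

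When $w_-<0<w_+$, no change of algorithm restores a guarantee that is valid for all bases.

**PROPOSITION 3.3:** Suppose $w_-<0<w_+$. Let $\{\delta_j\}$ and $\{\varepsilon_n\}$ be positive sequences with $\varepsilon_n\to0$. There is a basis with the following property for infinitely many $n$. Let $\tilde\theta_n$ be any estimator based on $A$ and on measurements $\Pi_{l+1}[A(\theta_l-\theta_o)+U_l]$, $l\le n$, at adaptively chosen points $\theta_l$, with errors as in A.3. Then

$$P(\|\tilde\theta_n-\theta_o\|>\varepsilon_n)\ge\tfrac12$$

for some $\theta_o\in\{0,\delta_1e_1,\delta_2e_2,\dots\}$.

Thus no smoothness class, however small, admits any uniform rate on all bases.

## IV. ASYMPTOTIC NORMALITY AND ITERATED LOGARITHM

In this section the errors may be arbitrary random elements, and $k(n)$ may be any sequence increasing to infinity. We compare (1) with the linear recursion whose drift is not projected:

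$$\eta_{n+1}=\eta_n+n^{-1}(A\eta_n+\Pi_{n+1}U_n),\qquad\eta_1=0.$$

**ASSUMPTION B.1:** $M(\theta_o)=0$, $M$ has Fréchet derivative $A$ at $\theta_o$, $\hat\theta_n\to\theta_o$ a.s., and $\|\theta_o-\Pi_n\theta_o\|=o(n^{-1/2})$.

**THEOREM 4.1:** If $\bar s<-\frac12$, the following hold under B.1 for every basis. If only $s<-\frac12$, they hold under B.1 for some basis depending only on $A$.

(i) If $\{n^{1/2}\eta_n\}$ is tight and bounded in $L_2$, then
$$n^{-1/2}\max_{l\le n}\,l\,\|\hat\theta_l-\theta_o-\eta_l\|\to0\quad\text{in probability}.$$

(ii) If $\{(n/\log\log n)^{1/2}\eta_n\}$ is a.s. relatively compact, then
$$(n/\log\log n)^{1/2}\|\hat\theta_n-\theta_o-\eta_n\|\to0\quad\text{a.s.}$$

Under these conditions a functional central limit theorem or a compact law of the iterated logarithm for $\eta_n$ passes to the RMP. The simplest case follows.

**COROLLARY 4.2:** For the bases of Theorem 4.1, suppose B.1 holds and the errors are i.i.d. and square integrable, with mean zero and covariance $\Sigma$. Then

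$$n^{1/2}(\hat\theta_n-\theta_o)\Rightarrow\mathcal N\Big(0,\int_0^\infty e^{t(A+I/2)}\,\Sigma\,e^{t(A^*+I/2)}dt\Big).$$

The threshold is sharp. If $\bar s>-\frac12$, Theorem 2.1(ii) and Proposition 2.4 supply a basis with $\rho>-\frac12$.

The condition $\|(I-\Pi_n)A\Pi_n\|\to0$ is not needed. It requires $A$ to be quasitriangular, and the unilateral shift $S$ is not (Halmos (1968)). For $A=S-2I$ that condition holds in no basis, whereas Theorem 4.1 applies in every basis.

## V. SUMMARY

For projection-based procedures, the finite-dimensional stability criterion is replaced by the following statements.

(1) The worst exponent over all bases is $\max(s,w_+,-\frac12)$.

(2) If $s>w_+$, all bases have the same exponent.

(3) If $s\le w_+$ and $A-A^*$ is not compact, the infimum of the exponents is $\max(w_-,-\frac12)$, and every intermediate value occurs.

The bases in Theorem 2.2 are constructed from $A$. They show what learning can select, and are not proposed as practical estimators. We have not determined the least exponent when $A-A^*$ is compact and nonzero and $w_-<w_+=s$. Step sizes of larger order than $1/n$ remain open. For nonlinear $M$, our negative results exclude convergence at a polynomial rate, but not slower convergence.

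## VI. MATHEMATICAL APPENDIX

For an operator $B$ and a finite-dimensional subspace $F$, write $B_F=P_FB|_F$, where $P_F$ is the orthogonal projection.

The spectrum of $A$ outside the strip $w_-\le\operatorname{Re}z\le w_+$ is countable. Indeed, on either remaining half-plane $A-zI$ is a finite-rank perturbation of an operator with definite symmetric part, so the analytic Fredholm theorem applies. Call a real $\lambda\notin[w_-,w_+]$ *admissible* if the line $\operatorname{Re}z=\lambda$ misses the spectrum. Admissible points are dense outside $[w_-,w_+]$.

**LEMMA A.1:** Given a basis and an admissible $\lambda$, there are $k_0$, $\varepsilon>0$ and a self-adjoint $Q=\pm I+K$, with the range of $K$ in $H_{k_0}$, such that

$$(Qx,(A-\lambda I)x)\ge\varepsilon\|x\|^2,\qquad x\in H. \tag{a.1}$$

If $\lambda>\bar s$, then $Q\le-I$. If $\lambda<w_-$ or $\lambda<s$, then $(Qv,v)>0$ for some $v\in H_{k_0}$.

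**PROOF:** Put $\Gamma=A-\lambda I$. Take the sign $+$ if $\lambda<w_-$ and $-$ if $\lambda>w_+$. Then $\pm(\Gamma+\Gamma^*)\ge4\varepsilon I-K_0$ for some $\varepsilon>0$ and some finite-rank $K_0\ge0$. Let $E_+,E_-$ be the Riesz projections of $\Gamma$ for the right and left half-planes, and set

$$K=2\int_0^\infty\big[(e^{-t\Gamma}E_+)^*K_0e^{-t\Gamma}E_+-(e^{t\Gamma}E_-)^*K_0e^{t\Gamma}E_-\big]dt.$$

This operator is compact, and

$$K\Gamma+\Gamma^*K=2(E_+^*K_0E_++E_-^*K_0E_-)\ge K_0.$$

So $Q=\pm I+K$ satisfies (a.1) with $2\varepsilon$.

If $\lambda>\bar s$, then $E_+=0$ and $K\le0$. If $\lambda<w_-$, then $I+K$ is positive on some vector, since $K$ is compact. If $\lambda<s$, take $v\ne0$ in the range of $E_+$. The function $(Qe^{t\Gamma}v,e^{t\Gamma}v)$ is strictly increasing and vanishes at $-\infty$, so $(Qv,v)>0$.

Finally, replace $K$ by its compression to $H_{k_0}$ and $v$ by its projection, with $k_0$ large. These converge in norm as $k_0\to\infty$. ∎

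The operator $Q$ commutes with $P_F$ whenever $F\supset H_{k_0}$. Hence, for $\lambda>\bar s$,

$$\|e^{tA_F}\|\le\|Q\|^{1/2}e^{\lambda t}\qquad(t\ge0,\ F\supset H_{k_0}). \tag{a.2}$$

For any admissible $\lambda$, expanding the quadratic form shows that solutions of (2) with $\|\Delta_n\|\le n^{-c}$ satisfy, for large $n$,

$$(Qx_{n+1},x_{n+1})\ge(1+2\lambda/n)(Qx_n,x_n). \tag{a.3}$$

Call $\gamma$ an *upper exponent* of a basis if, for each $\varepsilon>0$, there is $C$ such that solutions of (2) with $\Delta_n=0$ satisfy $\|x_n\|\le Cn^\varepsilon(n/m)^\gamma\|x_m\|$ for all large $m$ and all $n\ge m$.

Call $\lambda$ a *lower exponent* if, for each $c>0$ and all large $m$, there is $v\in H_{k(m)}$ such that every solution of (2) with $x_m=v$ and $\|\Delta_n\|\le n^{-c}$ has $\limsup\log\|x_n\|/\log n\ge\lambda$.

**LEMMA A.2:** Let A.1–A.3 hold.

(a) $\rho\ge-\frac12$ a.s.

(b) If $\lambda$ is a lower exponent, then $\rho\ge\min(\lambda,0)$ a.s. For affine $M$, $\rho\ge\lambda$ a.s.

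(c) If $\gamma$ is an upper exponent, then $\rho\le\max(\gamma,-\frac12)$ a.s. on $\{\rho<0\}$, and a.s. if $M$ is affine. If $\gamma<0$, then $P(\rho<0)>0$.

**PROOF:** Write $d_n=\hat\theta_n-\theta_o$. For $m\ge2$, $\hat\theta_m$ has an a.e. positive density on $H_{k(m)}$ and is independent of $\{U_n:n\ge m\}$.

(a) On $\{\rho<-\frac12\}$, summation by parts gives

$$\sum_{j<n}(U_j,e_1)=\sum_{j<n}\big(j(d_{j+1}-d_j)-M(\hat\theta_j),e_1\big)=O(n^{1/2}).$$

By the scalar law of the iterated logarithm, this has probability zero.

(b) Fix $r<\lambda$, with $r<0$ unless $M$ is affine. Fix a large $m$ and the values of $U_n$, $n\ge m$. Consider the set of values of $\hat\theta_m$ for which $\|d_n\|\le n^r$ for all $n\ge m$.

The difference of two such trajectories is $O(n^r)$ and solves (2). Here $\Delta_n=0$ in the affine case, and $\|\Delta_n\|\le n^{\alpha r/2}$ otherwise, by A.1. The set therefore meets each line parallel to $v$ in at most one point, and is null by Fubini's theorem. Take the union over large $m$ and rational $r$.

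(c) The series $\sum j^{-1/2-\varepsilon}\Pi_{j+1}U_j$ is an $L_2$-bounded martingale, so (3) holds a.s. by Kronecker's lemma. Put $b_n=\theta_o-\Pi_n\theta_o$ and $R_n=M(\hat\theta_n)-Ad_n$. For $n\ge m$ define

$$\Xi_n=\sum_{m\le j<n}\big[\Pi_{j+1}(U_j-Ab_j)+j(b_{j+1}-b_j)\big],\qquad y_n=d_n+b_n-\Xi_n/n.$$

Both belong to $H_{k(n)}$. By A.2 and summation by parts, the terms involving $b_j$ contribute $O(n^{1/2})$ to $\Xi_n$, uniformly in $m$. Substitution in (1) gives

$$y_{n+1}=y_n+n^{-1}\Pi_{n+1}Ay_n+n^{-1}\zeta_n,\qquad \zeta_n=\Pi_{n+1}\Big(R_n+\frac{A\Xi_n}n\Big)+\frac{\Xi_{n+1}}{n+1}.$$

Since $\zeta_n\in H_{k(n+1)}$, we obtain, for large $m$ and with $C$ independent of $m$,

$$\|d_n\|\le Cn^\varepsilon\Big[(n/m)^\gamma\|y_m\|+\sum_{m\le j<n}(n/j)^\gamma j^{-1}\|\zeta_j\|\Big]+\frac{\|\Xi_n\|}n+\|b_n\|. \tag{a.4}$$

For affine $M$ we have $R_n=0$, and the bound follows. In general $\|R_n\|\le C\|d_n\|^{1+\alpha}$ near the root. So on $\{\rho<0\}$ we get $\rho\le\max(\gamma,-\frac12,(1+\alpha)\rho)$, and the last term can be dropped.

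If $\gamma<0$, choose $0<c<c'<\min(-\gamma,\frac12,(1+\alpha)c)$ and $\varepsilon<c'-c$. For large $m$ the events

$$\|y_m\|\le m^{-c'}\qquad\text{and}\qquad\Big\|\sum_{m\le j<n}\Pi_{j+1}U_j\Big\|\le n^{1-c'}\ \text{ for all }n\ge m$$

are independent and have positive probability. On their intersection, if $\|d_j\|\le j^{-c}$ for $m\le j<n$, then $\|\zeta_j\|\le Cj^{-c'}$ for these $j$. Then (a.4) gives $\|d_n\|\le Cn^{\varepsilon-c'}\le n^{-c}$, provided $m$ is large. By induction, $\rho\le-c$ on this event. ∎

The next two lemmas are used to prove Theorem 2.2, whose hypotheses we now assume. Put

$$B=A-\gamma I,\qquad w=w_+-\gamma>0.$$

Two finite-dimensional subspaces $F,L$ are *decoupled* if $L\perp F+BF+B^*F$. In that case $B_{F\oplus L}=B_F\oplus B_L$.

**LEMMA A.3:** Let $0<\nu<w$. There exist $r>0$, a nilpotent real $p\times p$ matrix $N$, and a unit vector $y$ with $\mu=(Ny,y)>\nu$, with the following property. For every $d$, every matrix $X$ with $\|X-I_d\otimes(0\oplus N)\|\le r$, and every finite-dimensional $F$, there is an isometry $V$ into $F^\perp$ with $V^*BV=X$. Here $0$ is the $1\times1$ zero matrix.

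**PROOF:** Let $\mathcal W$ be the set of real square matrices that, for every finite-dimensional $F$, are limits of matrices $V^*BV$ with $V$ an isometry into $F^\perp$. Choosing decoupled ranges shows that $\mathcal W$ is closed under direct sums. It is also closed under orthogonal equivalence and compression, and hence under convex combinations of matrices of equal size. It contains the scalars $w_\pm-\gamma$.

Because $B-B^*$ is not compact, the norms of its compressions to the spaces $F^\perp$ are bounded away from zero. So each $F^\perp$ carries a $2\times2$ compression of $B$ whose skew part is bounded away from zero. By the finite intersection property, $\mathcal W$ contains a nonsymmetric $2\times2$ matrix. Averaging it with its conjugate by the right-angle rotation $O$ gives $aI+bO\in\mathcal W$ with $b\ne0$.

The set $\Omega=\{a+ib:aI+bO\in\mathcal W\}$ is thus bounded, convex and symmetric about the real axis, and its interior contains $(w_--\gamma,w)$. Every real normal matrix with spectrum in $\Omega$ belongs to $\mathcal W$. Choose $r_0>0$ so that $\Omega$ contains the closed disc of radius $r_0$ about zero. Contractions are convex combinations of orthogonal matrices, so $\mathcal W$ contains every square matrix of norm at most $r_0$.

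Let $\psi$ be the conformal map of the unit disc onto the interior of $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry its coefficients are real, and $\psi(a)>\nu$ for some $a\in(0,1)$. A Taylor polynomial $\phi$ of $z\mapsto\psi(az)$ of high degree maps the closed disc into $\Omega$, with $\phi(0)=0$ and $\phi(1)>\nu$.

Let $S_p$ be the nilpotent shift on $\mathbb R^p$. The nilpotent matrix $\phi(S_p)$ is a corner of $\phi$ applied to the cyclic shift of size $p+\deg\phi$. The latter matrix is normal with spectrum in $\Omega$, so $\phi(S_p)\in\mathcal W$. For $y=p^{-1/2}(1,\dots,1)$ we have $(\phi(S_p)y,y)\to\phi(1)$ as $p\to\infty$. Take $N=(1-\beta)\phi(S_p)$ with $p$ large and $\beta>0$ small. By convexity, $\mathcal W$ contains the ball of radius $\beta r_0$ about $I_d\otimes(0\oplus N)$, for every $d$. Put $r=\beta r_0/2$.

Each $X$ in the statement is interior to a simplex with vertices in $\mathcal W$. Approximate the vertices by matrices $V_l^*BV_l$, where the $V_l$ have mutually decoupled ranges in $F^\perp$. If the approximation is close enough, then $X=\sum a_lV_l^*BV_l$ for some convex weights $a_l$. Take $V=\sum a_l^{1/2}V_l$. ∎

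A *filler* is a subspace $D$ with $B_D=0$ that is decoupled from all subspaces chosen before it. Lemma A.3 provides fillers of every dimension. A *$\delta$-tilt* of $F$ is a map $J=(1-\delta^2)^{1/2}I+\delta V$, where $V$ is an isometry of $F$ onto a filler. It is an isometry, and

$$\|J-I\|\le2\delta,\qquad J^*BJ=(1-\delta^2)B_F.$$

Call $F$ *$(C,\nu)$-bounded* if $\|e^{tB_F}\|\le Ce^{\nu t}$ for all $t\ge0$.

**LEMMA A.4:** Let $0<\nu<w$, and let $p$ be as in Lemma A.3. For every sufficiently large $C$ there is $i_0$ with the following property. Let $i\ge i_0$ and $i^2/2\le\tau\le i^2$. Let $F$ be $(C,\nu)$-bounded, and put $F^0=\ker B_F\cap\ker B_F^*$. Then there are a subspace $L$ decoupled from $F$, with $\dim L\le2(p+1)\operatorname{rank}B_F$, a subspace $E\subset F\oplus L$, and an isometry $J:F\to E$, such that:

(a) $\|J-I\|\le2^{1-i}$ and $J^*BJ=(1-4^{-i})B_F$;

(b) $e^{\tau B_E}JF\subset F^0\oplus L$;

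(c) $\|e^{tB_L}\|\le e^i$ for $|t|\le i^3$, and $F\oplus L$ is $(C,\nu)$-bounded.

**PROOF:** Implied constants do not depend on $F$, $i$ or $\tau$. Let $G=F\ominus F^0$, so that $B_F=B_G\oplus0$ and $\dim G\le2\operatorname{rank}B_F$. The case $G=0$ is trivial. With $r,N,y,\mu$ from Lemma A.3, put

$$\delta=2^{-i},\qquad\beta=\delta r/2,\qquad\Gamma=(1-\delta^2)B_G,\qquad\Lambda=\mu I-\Gamma.$$

Then $\|e^{-t\Lambda}\|\le Ce^{-(\mu-\nu)t}$ for $t\ge0$, and so $\|\Lambda^{-1}\|\le C/(\mu-\nu)$.

In the commutative algebra of polynomials in $\Gamma$, consider the equation

$$u=-(\Lambda+u)e^{-\tau\Lambda}e^{-2\tau u}. \tag{a.5}$$

On the ball $\|u\|\le1/\tau$ the right side is $O(e^{-(\mu-\nu)\tau})$ and has Lipschitz constant $O(\tau e^{-(\mu-\nu)\tau})$. For large $i$ the contraction principle gives a solution $u$, and $\Lambda+2u$ is invertible. Define

$$Z=\frac{u(\Lambda+u)}{\delta\beta},\qquad\text{so that}\qquad\|Z\|=O\big(4^ie^{-(\mu-\nu)i^2/2}\big). \tag{a.6}$$

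Let $y_0$ be the first unit vector of $\mathbb R^{1+p}$, and place $y$ in the last $p$ coordinates. The matrix $X_0=(0\oplus N)+(r/2)yy_0^*$ is block triangular and nilpotent. For large $i$ we have $\|Z\|\le r/2$. Lemma A.3 then gives a subspace $L\cong G\otimes\mathbb R^{1+p}$, decoupled from $F$, with

$$B_L=I\otimes X_0+Z\otimes y_0y^*.$$

Define $Jg=(1-\delta^2)^{1/2}g+\delta\,g\otimes y_0$ on $G$, and $J=I$ on $F^0$. This gives (a).

Let $E=JF\oplus(G\otimes y)$. The subspace $F^0$ reduces $B_E$, which vanishes there. In the coordinates $x=Jg+h\otimes y$ on its complement, $\dot x=B_Ex$ reads

$$\dot g=\Gamma g+\delta Zh,\qquad\dot h=\beta g+\mu h.$$

Differentiation verifies that the solution starting from $(g_0,0)$ is

$$g(t)=(\Lambda+2u)^{-1}\big[(\Lambda+u)e^{t(\Gamma-u)}+ue^{t(\mu I+u)}\big]g_0,$$

$$h(t)=\beta(\Lambda+2u)^{-1}\big[e^{t(\mu I+u)}-e^{t(\Gamma-u)}\big]g_0.$$

By (a.5), $g(\tau)=0$ for every $g_0$. This proves (b).

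Since $X_0$ is nilpotent, $a_i=\sup_{|t|\le i^3}\|e^{tX_0}\|$ grows polynomially in $i$. Gronwall's inequality and (a.6) give

$$\|e^{tB_L}\|\le a_i\exp(a_i\|Z\|i^3)\le e^i\qquad(|t|\le i^3)$$

for large $i$. If $C\ge\sup_{t\ge0}e^{-\nu t/2}\|e^{tX_0}\|$, the same inequality gives $\|e^{tB_L}\|\le Ce^{(\nu/2+C\|Z\|)t}\le Ce^{\nu t}$ for $t\ge0$ and large $i$. This proves (c). ∎

**PROOF OF THEOREM 2.2:**

*Step 1: constants.* Fix an auxiliary basis $\{f_l\}$. For $j\ge1$ choose $\lambda_j>w$ with $\nu_j=(1-4^{-j})\lambda_j<w$. Because $s\le w_+$, we have $\gamma+\lambda_j>\bar s$. By (a.2) there are a constant $C_j$ and a finite-dimensional $H^{(j)}\ni f_1,\dots,f_j$ such that every finite-dimensional subspace containing $H^{(j)}$ is $(C_j,\lambda_j)$-bounded.

Enlarge $C_j$ so that Lemma A.4 applies to $(C_j,\nu_j)$, with associated integers $p_j$ and $i_0(j)$. Choose $2\le i_1<i_2<\cdots$ with $i_j\ge i_0(j)$ and

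$$(2p_j+3)(1+2\dim H^{(j)})\le2^{i_j}. \tag{a.7}$$

For $i\ge i_1$, let $c_i=(1-4^{-i})(1-4^{-j})$ if $i=i_j$, and $c_i=1-4^{-i}$ otherwise. Then $\pi_i=\prod_{l\ge i}c_l\in[\frac12,1]$. Put

$$t_i=\sum_{l<i}(l^2+l^3),\qquad n_i=\lceil e^{t_i}\rceil,\qquad n_i'=\lceil e^{t_i+i^2}\rceil.$$

Since $t_i\sim i^4/4$, we may take $i_1$ so large that $k(n_i')-k(n_i)$ and $k(n_{i+1})-k(n_i')$ exceed $2^{i^2}$ for all $i\ge i_1$.

*Step 2: provisional subspaces.* Start with a filler $F_{i_1}$ of dimension $k(n_{i_1})$. Suppose $F_i$ has been chosen, with dimension $k(n_i)$, and let $i_j\le i<i_{j+1}$.

If $i=i_j$, let $J'$ be a $2^{-j}$-tilt of $F_i+H^{(j)}$, and let $\tilde F_i$ be its range. Otherwise let $J'=I$ and $\tilde F_i=F_i$. The space $\tilde F_i$ is $(C_j,\nu_j)$-bounded: in the first case by the choice of $\nu_j$, and in the second by induction.

Apply Lemma A.4 to $\tilde F_i$ with $\tau=\pi_{i+1}i^2$. This gives $L_i$, $E_i$ and $J$. Put $J_i=JJ'|_{F_i}$. Choose fillers $D_i,D_i'$ so that $E_i\oplus D_i$ has dimension $k(n_i')$ and

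$$F_{i+1}=\tilde F_i\oplus L_i\oplus D_i\oplus D_i'$$

has dimension $k(n_{i+1})$. By Lemma A.4(c), $F_{i+1}$ is $(C_j,\nu_j)$-bounded.

To see that there is room for the fillers, let $\ell_i=\max(1,\operatorname{rank}B_{F_i})$. Adding one dimension raises the rank of a compression by at most two. Hence both $\ell_{i+1}$ and $\dim(\tilde F_i\oplus L_i)-\dim F_i$ are at most

$$(2p_j+3)(\ell_i+2\dim H^{(j)})\le2^i\ell_i,$$

by (a.7). As $\ell_{i_1}=1$, induction gives

$$\dim(\tilde F_i\oplus L_i)-\dim F_i\le2^{i^2}. \tag{a.8}$$

*Step 3: the basis.* The isometries $J_i:F_i\to E_i\subset F_{i+1}$ satisfy $J_i^*BJ_i=c_iB_{F_i}$ and $\sum\|J_i-I\|<\infty$. So $T_i=\lim_lJ_l\cdots J_i$ exists and is an isometry of $F_i$ into $H$, with

$$T_i=T_{i+1}J_i,\qquad T_i^*BT_i=\pi_iB_{F_i},\qquad\|T_i-I\|\to0. \tag{a.9}$$

We obtain an increasing chain of subspaces,

$$T_iF_i\subset T_{i+1}E_i\subset T_{i+1}(E_i\oplus D_i)\subset T_{i+1}(\tilde F_i\oplus L_i\oplus D_i)\subset T_{i+1}F_{i+1}.$$

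For $i=i_j$ and $l\le j$, the last space contains $T_{i+1}JJ'f_l$, which tends to $f_l$ as $j\to\infty$. The union is therefore dense. Choose a basis for which every member of the chain is some $H_k$. Then

$$H_{k(n_i)}=T_iF_i,\qquad H_{k(n_i')}=T_{i+1}(E_i\oplus D_i).$$

*Step 4: one cycle in continuous time.* Let $B_i'$ and $B_i''$ be the compressions of $B$ to $T_{i+1}E_i$ and $T_{i+1}(\tilde F_i\oplus L_i)$, extended by zero to $H$. Put $\Psi_i=e^{i^3B_i''}e^{i^2B_i'}$. For $x=T_if$ with $f\in F_i$, (a.9) and Lemma A.4(b) give

$$e^{i^2B_i'}x=T_{i+1}e^{\tau B_{E_i}}J_if\in T_{i+1}(\tilde F_i^{\,0}\oplus L_i).$$

This subspace is invariant under $B_i''$, which acts on it as a copy of $\pi_{i+1}(0\oplus B_{L_i})$. Lemma A.4(c), used for both signs of $t$, yields

$$\Big|\log\frac{\|\Psi_ix\|}{\|x\|}\Big|\le\|B\|i^2+i,\qquad0\ne x\in H_{k(n_i)}. \tag{a.10}$$

*Step 5: discrete time.* One step of (2) applies the operator

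$$I+n^{-1}(\gamma I+\Pi_{n+1}B\Pi_{n+1}+\Pi_{n+1}\Delta_n).$$

Fillers do not change a compression that has been extended by zero. So by (a.8) and (a.9), for $n_i\le n<n_i'$ we have $\Pi_{n+1}B\Pi_{n+1}=B_i'$ as soon as $k(n+1)\ge k(n_i)+2^{i^2}$. For $n_i'\le n<n_{i+1}$ it equals $B_i''$ as soon as $k(n+1)\ge k(n_i')+2^{i^2}$. The sum of $1/n$ over the remaining, exceptional, steps of the cycle is $O(2^{i^2}n_i^{-\kappa})$.

Compare each step with $\exp\{\log(1+1/n)(\gamma I+B_i')\}$, or with the same expression in $B_i''$. The difference is $O(n^{-2}+n^{-1-c})$ at ordinary steps and $O(1/n)$ at exceptional ones. All partial products within the cycle have norm at most $e^{O(i^3)}$. Rounding in the definitions of $n_i$ and $n_i'$ changes the logarithmic durations by $O(1/n_i)$. Telescoping gives

$$\big\|x_{n_{i+1}}-e^{\gamma(i^2+i^3)}\Psi_ix_{n_i}\big\|\le e^{O(i^3)}\,n_i^{-\min(c,\kappa)}\,\|x_{n_i}\|.$$

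Since $\log n_i\sim i^4/4$, (a.10) shows that this error is negligible relative to the main term. Thus, uniformly in the solution and in $\{\Delta_n\}$,

$$\log\frac{\|x_{n_{i+1}}\|}{\|x_{n_i}\|}=\gamma\log\frac{n_{i+1}}{n_i}+O(i^2)$$

for large $i$.

Now let $m$ be large and $n_i\le n<n_{i+1}$. The complete cycles between $m$ and $n$ contribute a total error $O(i^3)$. The incomplete cycles, at most two, also contribute $O(i^3)$, because step $l$ changes the logarithm of the norm by $O(1/l)$. Finally, $i^3=O((\log n)^{3/4})$. ∎

**PROOF OF THEOREMS 2.1 AND 2.3:** By Lemma A.1 and (a.3), $\bar s$ is an upper exponent of every basis. Likewise, each admissible $\lambda<w_-$ and each admissible $\lambda\in(w_+,s)$ is a lower exponent of every basis. For the basis of Theorem 2.2, $\gamma$ is both an upper and a lower exponent. Apply Lemma A.2, letting $\lambda$ increase to $w_-$ or to $s$. ∎

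**PROOF OF REMARK 2.6:** Here $\bar s=s$. For $\lambda<s$, the form $q(x)=((A-\lambda I)x,x)$ is positive at some vector of $H_k$ for large $k$. If $\Delta_n=0$, then

$$x_{n+1}=(1+\lambda/n)(x_n+hg),\qquad h=(n+\lambda)^{-1},\quad g=\Pi_{n+1}(A-\lambda I)x_n.$$

For large $n$, $q(x_n+hg)=q(x_n)+2h\|g\|^2+h^2q(g)\ge q(x_n)$. So some solution grows at least like $n^\lambda$, and the affine case of the proof of Lemma A.2(b) applies. ∎

**PROOF OF PROPOSITIONS 2.4 AND 3.3:** Fix an auxiliary basis $\{f_l\}$ and build $\{e_j\}$ in stages. At stage $l$, let $F$ be the span of the vectors $e_1,\dots,e_{j-1}$ already chosen. Pick a unit vector $e_j\perp F+AF+A^*F$, and put $\mu_l=(Ae_j,e_j)$. Choose a large $n_l$. Continue the orthonormal system up to index $k(n_l+1)$ with vectors orthogonal to $Ae_j$ and $A^*e_j$. End the stage by bringing $f_l$ into the span. The result is a basis, and

$$\Pi_nAe_j=\Pi_nA^*e_j=\mu_le_j\qquad\text{if }k(n)\ge j\text{ and }n\le n_l+1.$$

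For Proposition 2.4, take $\mu_l\ge w_+-1/l$ and fix $m>\|A\|$ with $k(m)\ge j$. By the display,

$$(\hat\theta_{n_l}-\theta_o,e_j)=m^{-1}\prod_{m<n<n_l}(1+\mu_l/n)\,(U_m,e_j)+\xi,$$

where $\xi$ is independent of $U_m$. The product is of order $n_l^{\mu_l}$, and $(U_m,e_j)$ has a density. For large enough $n_l$, therefore,

$$P\big(\|\hat\theta_{n_l}-\theta_o\|\le n_l^{\mu_l-1/l}\big)\le2^{-l}.$$

The Borel–Cantelli lemma gives $\rho\ge w_+$.

For Proposition 3.3, the form $(Ax,x)$ takes both signs on every subspace of finite codimension, so we may take $\mu_l=0$. Choose $n_l$ with $2\varepsilon_{n_l}<\delta_j$. Since $\Pi_{n_l+1}Ae_j=0$, the roots $0$ and $\delta_je_j$ generate the same data through time $n_l$. No estimate lies within $\varepsilon_{n_l}$ of both. ∎

**PROOF OF THEOREM 4.1:** Choose $\sigma\in(\frac12,1)$ with $\bar s<-\sigma$, or with $s<-\sigma$ in the second case. There is a positive invertible $Q$ that commutes with $\Pi_n$ for large $n$ and satisfies

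$$(Qx,(A+\sigma I)x)\le-\varepsilon\|x\|^2. \tag{a.11}$$

In the first case, take the negative of the operator in Lemma A.1. In the second, $\int_0^\infty e^{t(A+\sigma I)^*}e^{t(A+\sigma I)}dt$ is positive, invertible and satisfies (a.11). Approximate it in norm by a self-adjoint $Q$ with finite spectrum, and take a basis of eigenvectors of $Q$.

Write $\Pi=\Pi_{n+1}$, $\Pi^\perp=I-\Pi$, and $\tilde A_n=\Pi A\Pi-(1+\sigma)\Pi^\perp$. For large $n$, (a.11) holds for $\tilde A_n$ with a smaller fixed $\varepsilon$. So in the norm $|x|=(Qx,x)^{1/2}$, the operator $I+n^{-1}\tilde A_n$ has norm at most $1-(\sigma+\varepsilon')/n$, for some $\varepsilon'>0$.

Let $u_n=\hat\theta_n-\theta_o-\eta_n$ and $R_n=M(\hat\theta_n)-A(\hat\theta_n-\theta_o)$. As $\Pi^\perp u_n=-\Pi^\perp(\theta_o+\eta_n)$,

$$u_{n+1}=u_n+n^{-1}\big[\tilde A_nu_n-(\Pi A+(1+\sigma)I)\Pi^\perp(\theta_o+\eta_n)-\Pi^\perp A\eta_n+\Pi R_n\big].$$

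By B.1, $\|R_n\|\le\delta_n(\|u_n\|+\|\eta_n\|)$ with $\delta_n\to0$ a.s. Put

$$r_n=\|\Pi^\perp\theta_o\|+\|\Pi^\perp\eta_n\|+\|\Pi^\perp A\eta_n\|+\min(\delta_n,1)\|\eta_n\|.$$

Then eventually $|u_{n+1}|\le(1-\sigma/n)|u_n|+Cr_n/n$. Hence, for some a.s. finite $\xi$ and all $n$,

$$\|u_n\|\le n^{-\sigma}\Big(\xi+C\sum_{j<n}j^{\sigma-1}r_j\Big). \tag{a.12}$$

Now $I-\Pi_n\to0$ uniformly on compact sets. In case (i), $n^{1/2}r_n$ therefore tends to zero in probability. It is bounded in $L_2$, so $Er_n=o(n^{-1/2})$. The claim follows from (a.12), because $n^{1-\sigma}$ is increasing and $\sigma>\frac12$. In case (ii), $r_n=o((\log\log n/n)^{1/2})$ a.s., and (a.12) again gives the claim. ∎

**PROOF OF COROLLARY 4.2:** Let $\eta_{n+1}^0=\eta_n^0+n^{-1}(A\eta_n^0+U_n)$, with $\eta_1^0=0$. For centered, square-integrable i.i.d. errors and $s<-\frac12$, Walk's (1977) theorem states that $n^{1/2}\eta_n^0$ has the Gaussian limit displayed in the corollary.

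By (a.11), $\|\prod_{j<l<n}(I+A/l)\|\le C(j/n)^\sigma$. Hence $E\|\eta_n\|^2=O(1/n)$, and

$$E\|\eta_n-\eta_n^0\|^2\le C\sum_{j<n}(j/n)^{2\sigma}j^{-2}E\|(I-\Pi_{j+1})U_1\|^2=o(1/n).$$

Theorem 4.1(i) completes the proof. ∎
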